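# Polynomial Learnability of Anchored Categorial Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marciniec proved that semi-rigid classical categorial grammars are learnable from structures. We extend his theorem to a hierarchy of *k-anchored* grammars, whose first level already generates more languages than the semi-rigid and the discrete grammars together. Each level has a set-driven, consistent and prudent learning function that works in polynomial time and needs polynomially many examples. The degree of the latter polynomial is linear in $k$, and we show that it cannot grow more slowly.

**Keywords** CATEGORIAL GRAMMAR, LEARNING, POSITIVE DATA, CHARACTERISTIC SET

## 1 Introduction

Building on the unification procedures of Buszkowski and Penn (1990), Kanazawa (1998) showed that rigid and $k$-valued grammars are learnable from structures, while optimal grammars are not. For most of his learnable classes, finding a member consistent with a sample is NP-hard (see Costa Florêncio and Fernau (2012)). Marciniec (2005, Theorem 30) found a further learnable class of optimal grammars, the *semi-rigid* ones, in which a word may have any number of types. His learning function selects a grammar with a minimal language from a set of optimal unification images. It comes with no bound on time or data, and he shows that it is not prudent.

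Efficient learning beyond rigid grammars was obtained by Besombes and Marion (2008) for *discrete* grammars, which are modelled on the reversible languages of Angluin (1982) and Sakakibara (1992). The underlying principle is that two phrases sharing one context share all contexts. Fernau (2007) for trees, and recently Kuriyama (2026) for tuples of strings, require this only of phrases on which a fixed function with finitely many values agrees.

Our starting point is different. In a semi-rigid grammar, *every* argument position reveals, by its immediate surroundings, which type it requires. We ask that the grammar be deterministic from the root down, and that each argument type be recognizable at *some* position, its *anchor*. Elsewhere the required type may depend on arbitrarily distant material. The learner is not told which positions are anchors. It starts with all constraints saying that an argument must be admissible at some other position, and discards the false ones in the order of their smallest counterexamples.

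Discarding violated constraints is Valiant's (1984) method for conjunctions. That a least counterexample gives information about all smaller objects is used by Ibarra and Jiang (1991). Clark (2010) characterizes nonterminals by contexts, with the help of membership queries. We borrow the word "anchored" from Clark and Fijalkow (2020), whose anchors are terminals of a probabilistic grammar. Here the learner has positive examples only.

We prove that the grammars with anchors of depth $k$ are prudently learnable in polynomial time from $O(n^{2k+1})$ examples, where $n$ measures the size of the grammar (Theorem 8). The case $k=1$ covers all semi-rigid and all discrete grammars. It also covers optimal grammars that violate the substitution principle above, whichever finite-valued function is fixed. As a corollary, two of the four hypotheses of Marciniec's theorem can be deleted if only learnability is wanted. We close with lower bounds.

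## 2 Preliminaries

We follow the notation of Marciniec (2005). The lexicon $V$ is finite. A *structure* is an atom from $V$ or an expression $(A_1,\dots,A_l)_i$, with $l\ge2$, whose *functor* $A_i$ and *arguments* $A_j$ ($j\ne i$) are structures. *Types* are the structures over the primitive types, which are the variables and $\mathsf S$. We write $t/s$ for $(t,s)_1$ and $s\backslash t$ for $(s,t)_2$.

A grammar $G$ assigns a finite set $I_G(v)$ of types to each atom $v$. The structure $(A_1,\dots,A_l)_i$ has type $t_i$ if $A_i$ has type $(t_1,\dots,t_l)_i$ and each other $A_j$ has type $t_j$. The structures of type $t$ form the set $\mathsf{CAT}_G(t)$, and $\mathsf{FL}(G)=\mathsf{CAT}_G(\mathsf S)$ is the set of *sentences*. We consider only grammars that have a sentence.

An *argument type* is a type occurring as an argument within an assigned type. A subtype of an assigned type is *useless* if no node in any derivation of a sentence receives it. A grammar is *optimal* if it has no useless type and no two distinct types of one atom are unifiable.

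Passing repeatedly from a type to its functor, we traverse its *spine* and end at its primitive *head*. The sequence of pairs $(l,i)$ met on the way is its *skeleton*. An optimal grammar is *semi-rigid* if any two distinct types $t_1,t_2$ of one atom satisfy the following conditions, which are (9.23) and (9.24) of Marciniec (2005).

- **(C1)** If $t_1,t_2$ have the same skeleton, then one head is $\mathsf S$ and the other is a variable.
- **(C2)** If $r_1,r_2$ are reached along the spines of $t_1,t_2$ through the same, possibly empty, sequence of pairs $(l,i)$, then they are not both argument types.

After Besombes and Marion (2008), we call a grammar *discrete* if its argument types are primitive and no two types of one atom differ in exactly one occurrence of a primitive type.

A learning function maps nonempty finite sequences of structures to grammars. It *learns* $G$ if on every enumeration of $\mathsf{FL}(G)$ it converges to a single grammar with that language (Gold (1967)). It is *set-driven* if its output depends only on the set of input structures, *consistent* if the output generates them, and *prudent* if it learns every grammar it outputs. A finite set $Z\subseteq L$ is *characteristic* for $L$ if the function outputs a grammar for $L$ on every sequence from $L$ that contains all of $Z$.

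We shall regard structures as ranked trees. Every atom is a *frame*, and if $g$ is a frame, so is $(\circ,\dots,\circ,g,\circ,\dots,\circ)_i$ with $g$ as the functor. The *rank* of a frame is its number of holes $\circ$. Every structure is uniquely of the form $f[A_1,\dots,A_m]$, obtained by filling the holes of a frame $f$ from left to right. So a structure is a tree labelled by frames. Its *size* is the number of nodes of this tree, which equals the number of occurrences of atoms.

Let $f^\sharp(r;s_1,\dots,s_m)$ be the type that the atom $v$ of $f$ needs in order to yield $r$ when the holes receive the types $s_1,\dots,s_m$. For example, $v^\sharp(r)=r$, and for $f=(\circ,(v,\circ)_1)_2$ we have $f^\sharp(r;s_1,s_2)=(s_1\backslash r)/s_2$. Given $f$, this type determines $r,s_1,\dots,s_m$. The structure $f[A_1,\dots,A_m]$ has type $r$ iff the $A_j$ have types $s_j$ with $f^\sharp(r;s_1,\dots,s_m)\in I_G(v)$.

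**Definition 1** A *system* $R$ over a ranked alphabet is a nonempty finite set of rules $s\to f[s_1,\dots,s_m]$, where $s,s_1,\dots,s_m$ are *states* and the label $f$ has rank $m$. It has a start state $\top$, which occurs on no right-hand side, and every rule is used in the derivation of some tree from $\top$. We write $L(s)$ for the set of trees derived from $s$, and $L(R)=L(\top)$.

The system is *deterministic* if it has at most one rule for each left-hand state and label. Its *size* $n(R)$ is the sum of $1+m$ over its rules. Its *thickness* $\tau(R)$ is the maximum, over states $s$, of the least size of a tree in $L(s)$.

**Definition 2** The system $R_G$ of a grammar $G$ is obtained as follows. Whenever $f^\sharp(r;s_1,\dots,s_m)$ is assigned to the atom of $f$, take the rule $r\to f[s_1,\dots,s_m]$ if $r$ is an argument type, and the rule $\top\to f[s_1,\dots,s_m]$ if $r=\mathsf S$. Then discard the rules not used in deriving a tree from $\top$.

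Conversely, let $R$ be a system over frames. Read $\top$ as $\mathsf S$ and the other states as variables. The grammar $\Gamma(R)$ assigns $f^\sharp(s;s_1,\dots,s_m)$ to the atom of $f$, for each rule $s\to f[s_1,\dots,s_m]$.

We have $L(R_G)=\mathsf{FL}(G)$, and $n(R_G)$ is at most quadratic in the length of $G$. Also $R_{\Gamma(R)}=R$, because the only primitive type on a spine is its head.

As in Yoshinaka (2008), bounds on the size of examples involve thickness. This is unavoidable: with types $(x_i,x_{i-1},x_{i-1})_1$, even a rigid grammar can have a single sentence of exponential size.

## 3 Elimination and Infinity

We first define elimination on a possibly infinite language and show that it recovers every anchored system. We then show that a small finite sample has the same outcome. Fix $k\ge1$.

**Definition 3** The *address* of a node is the word $(f_1,j_1)\cdots(f_d,j_d)$ listing the labels of its proper ancestors, from the root down, each with the number of the child taken. A node with address $u$ has the *slot* $\triangleright u$ if $|u|\le k$. Otherwise its slot is the word consisting of the last $k$ letters of $u$. In particular, the root has slot $\triangleright$.

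For a set $X$ of trees, $P_X(p)$ is the set of subtrees found at nodes with slot $p$ in members of $X$. A state of $R$ *occupies* $p$ if some derivation from $\top$ gives it to a node with slot $p$.

The slot of the $j$-th child of a node depends only on $j$ and on the slot and label of that node. If $n=n(R)$, at most $n-1$ letters $(f,j)$ occur, so at most $2n^k$ slots occur in $L(R)$. A subtree derived from $s$ may be replaced by any member of $L(s)$, and hence

$$P_{L(R)}(p)=\bigcup\{L(s): s\text{ occupies }p\}.\tag{1}$$

**Definition 4** A slot $p\neq\triangleright$ is an *anchor* of a state $s\ne\top$ if $L(s)$ is the greatest member, under inclusion, of the family $\{L(s'):s'\text{ occupies }p\}$. A system is *$k$-anchored* if it is deterministic and each state other than $\top$ has an anchor.

For instance, a slot whose only occupant is $s$ is an anchor of $s$.

**Proposition 1**

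1. *A deterministic system in which each state occurs at some address of length at most $k$ is $k$-anchored. This applies, in particular, if there are at most $k$ states other than $\top$.*
2. *Every $k$-anchored system is $(k+1)$-anchored.*
3. *Whether a deterministic system $R$ is $k$-anchored depends only on $L(R)$.*
4. *For fixed $k$, being $k$-anchored is decidable in polynomial time.*

**Proof** In a deterministic system the address of a node determines its state. So a slot $\triangleright u$ has only one occupant. A shortest path of rules from $\top$ to a state repeats no state. This proves 1.

For 2, let $p$ be an anchor of $s$. Take a node of a derivation with slot $p$ and with a state $s'$ such that $L(s')=L(s)$. The slot of this node for $k+1$ is occupied by $s'$, and all its occupants occupy $p$. Hence it is an anchor of $s$.

For 3, the language of the state at address $u$ is the set of all subtrees at $u$ in members of $L(R)$. So $L(R)$ determines all the languages and families mentioned in Definition 4.

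For 4, the occupants of all slots are found by a reachability search on pairs (state, slot). Consider the greatest relation $\sqsubseteq$ such that, whenever $s\sqsubseteq s'$, each rule $s\to f[s_1,\dots,s_m]$ is matched by a rule $s'\to f[s'_1,\dots,s'_m]$ with all $s_j\sqsubseteq s'_j$. It is computed by repeatedly deleting offending pairs. By induction on trees, $s\sqsubseteq s'$ implies $L(s)\subseteq L(s')$. Conversely, inclusion has the matching property, since $R$ is deterministic and no state has an empty language. Thus $\sqsubseteq$ is inclusion, and Definition 4 can be checked directly. □

**Definition 5** Let $X$ be a nonempty, possibly infinite, set of trees in which finitely many labels occur. Let $Q$ be the set of slots occurring in $X$, and let $F(p)$ be the set of root labels of the trees in $P_X(p)$. A *link* is a quadruple $(p,f,j,q)$ with $p,q\in Q$, $q\ne\triangleright$, $f\in F(p)$ and $1\le j\le\operatorname{rank}f$. For a set $E$ of links, define sets $C_E(p)$ by recursion on trees:

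$$f[A_1,\dots,A_m]\in C_E(p)\iff f\in F(p)\text{ and }A_j\in C_E(q)\text{ for all }(p,f,j,q)\in E.$$

A *defect* is a pair $(A,p)$ with $A\in P_X(p)\setminus C_E(p)$. Its size is the size of $A$. *Elimination* starts with $E$ equal to the set of all links and repeats the following round while a defect exists.

- Find the least size $h$ of a defect.
- Simultaneously delete every link $(p,f,j,q)$ for which some tree $f[A_1,\dots,A_m]\in P_X(p)$ of size $h$ has $A_j\notin C_E(q)$.

The final triple $(Q,F,E)$ is the *outcome* on $X$.

Every round deletes a link, because the root label of a defect at $p$ belongs to $F(p)$. So elimination terminates, and at the end $P_X(p)\subseteq C_E(p)$ for all $p$. In particular $X\subseteq C_E(\triangleright)$.

For finite $X$ the procedure takes polynomial time. The number of links is at most the square of the number of nodes in $X$, and each round evaluates the membership of all subtrees in all sets $C_E(q)$ from the leaves up.

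**Theorem 2** *Let $R$ be $k$-anchored. Choose an anchor $\alpha(s)$ for each $s\neq\top$, and put $\alpha(\top)=\triangleright$. The outcome $(Q,F,E)$ on $L(R)$ contains the links*

$$(\alpha(s),f,j,\alpha(s_j))\quad\text{for all rules }s\to f[s_1,\dots,s_m]\text{ and }1\le j\le m,\tag{2}$$

*and $C_E(\alpha(s))=L(s)$ for every state $s$.*

**Proof** Write $P$ for $P_{L(R)}$. By (1), $P(\alpha(s))=L(s)$. So the quadruples (2) are links, and they are present at the start.

Fix one of them, and consider a round with least defect size $h$. Let $f[A_1,\dots,A_m]\in P(\alpha(s))=L(s)$ have size $h$. By determinism, $A_j\in L(s_j)=P(\alpha(s_j))$. Since $A_j$ has size less than $h$, the pair $(A_j,\alpha(s_j))$ is not a defect. Hence $A_j\in C_E(\alpha(s_j))$, and the link is not deleted.

At the end there is no defect, so $L(s)\subseteq C_E(\alpha(s))$. We prove the converse by induction on trees, for all $s$ at once. Let $A=f[A_1,\dots,A_m]\in C_E(\alpha(s))$. As $f\in F(\alpha(s))$, there is a rule $s\to f[s_1,\dots,s_m]$. By (2), $A_j\in C_E(\alpha(s_j))$, so $A_j\in L(s_j)$ by induction. Thus $A\in L(s)$. □

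The sets $C_E(p)$ are defined by conjunctions of constraints, and a subset construction could turn them into an exponentially large system. The next proposition avoids this.

**Proposition 3** *There is a polynomial-time procedure, called* extraction, *which on an outcome $(Q,F,E)$ either fails or returns a deterministic system $R'$ with $L(R')=C_E(\triangleright)$. If $R$ is $k$-anchored, extraction succeeds on the outcome on $L(R)$, and then $L(R')=L(R)$.*

**Proof** Let $\preceq$ be the greatest relation on $Q$ such that $p\preceq p'$ implies both $F(p)\subseteq F(p')$ and the following:

> $(*)$ for each $f\in F(p)$ and $1\le j\le\operatorname{rank}f$ there is a link $(p,f,j,q)\in E$ such that $q\preceq q'$ for all links $(p',f,j,q')\in E$.

It is computed in polynomial time by deleting offending pairs.

We claim that $p\preceq p'$ implies $C_E(p)\subseteq C_E(p')$. Let $f[A_1,\dots,A_m]\in C_E(p)$. Then $f\in F(p')$. Given $(p',f,j,q')\in E$, take $q$ from $(*)$. We have $A_j\in C_E(q)$ and $q\preceq q'$, so $A_j\in C_E(q')$ by induction on trees. The claim follows.

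Extraction fails unless $\triangleright\preceq\triangleright$. Otherwise take as states the slots $p$ with $p\preceq p$, and as start state $\triangleright$. For each such $p$, each $f\in F(p)$ and each $j$, let $q_j$ be the lexicographically first slot satisfying $(*)$ for $p'=p$. Taking $q'=q_j$ shows that $q_j$ is a state. Introduce the rule $p\to f[q_1,\dots,q_m]$. By the claim,

$$f[A_1,\dots,A_m]\in C_E(p)\iff A_j\in C_E(q_j)\text{ for all }j.$$

By induction on trees, each state $p$ therefore generates $C_E(p)$, which is nonempty. Discarding unreachable states gives $R'$.

In the situation of Theorem 2, consider the relation

$$\mathcal B=\{(\alpha(s),p'):L(s)\subseteq C_E(p')\}.$$

For a pair in $\mathcal B$ we have $F(\alpha(s))\subseteq F(p')$. Given $f\in F(\alpha(s))$ and $j$, take the rule $s\to f[s_1,\dots,s_m]$ and its link (2). Let $(p',f,j,q')\in E$. Every $B\in L(s_j)$ is the $j$-th child of a tree with root $f$ in $L(s)\subseteq C_E(p')$, so $B\in C_E(q')$. Hence $(\alpha(s_j),q')\in\mathcal B$.

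Thus $\mathcal B$ satisfies the conditions defining $\preceq$ and is contained in it. By Theorem 2, $L(R)=C_E(\triangleright)$, so $(\triangleright,\triangleright)\in\mathcal B$. Extraction succeeds, and $L(R')=L(R)$. □

**Theorem 4** *Let $R$ be any system, of size $n$ and thickness $\tau$. There is a set $W\subseteq L(R)$ of at most $6n^{2k+1}$ trees, each of size at most $4n^{k+2}\tau$, such that every $X$ with $W\subseteq X\subseteq L(R)$ has the same outcome as $L(R)$.*

**Proof** Consider elimination on $L(R)$. Put $N=|Q|\le2n^k$ and $b=n^2N\tau$. Suppose a path of at most $nN$ rule applications is completed with smallest trees for the states hanging off it. The result has size at most $b$, since each application contributes at most $1+(n-1)\tau\le n\tau$ nodes. We use this twice.

First, let $s$ occupy $p$. A shortest path of rules from $\top$ to a node with state $s$ and slot $p$ repeats no pair (state, slot). So there is a context of size at most $b$ whose hole has slot $p$ and may be filled with any member of $L(s)$. By (1), every $A\in P_{L(R)}(p)$ occurs at slot $p$ in a member of $L(R)$ having at most $b$ further nodes.

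Second, $h\le b$ in every round. Indeed, let $(A,p)$ be a defect, and derive $A$ from an occupant $s$ of $p$. Unfolding $A\notin C_E(p)$ gives a downward path from the root of $A$, with states $s_0=s,s_1,\dots,s_d$, and a sequence of slots $q_0=p,q_1,\dots,q_d$, with two properties:

- if the path leaves its $i$-th node, labelled $f$, by child $j$, then $(q_i,f,j,q_{i+1})\in E$;
- the label of its last node is not in $F(q_d)$.

If a pair $(s_i,q_i)$ repeats, cut out the segment between the repetitions. When none repeats, replace every subtree hanging off the path by a smallest tree of the same state. The resulting tree is in $L(s)$, still has both properties, and has size at most $b$. It is a defect at $p$.

Now form $W$. For each $p\in Q$ and $f\in F(p)$, take a member of $L(R)$ of size at most $b+n\tau$ that has label $f$ at slot $p$. For each deleted link $(p,f,j,q)$, take a tree that caused the deletion, and a member of $L(R)$ of size at most $2b$ containing it at slot $p$. We get at most $nN+nN^2\le6n^{2k+1}$ trees, each of size at most $2b\le4n^{k+2}\tau$.

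Let $W\subseteq X\subseteq L(R)$. Then $X$ and $L(R)$ have the same $Q$, $F$ and initial links. Suppose both runs have reached the same $E$. Every defect for $X$ is a defect for $L(R)$, so if the run on $L(R)$ stops, both stop. Otherwise $X$ contains, at the appropriate slots, witnesses of size $h$ for all the deletions of the next round on $L(R)$. So the least defect size for $X$ is also $h$, and these links are deleted. No others are, since $X\subseteq L(R)$. By induction the runs coincide. □

## 4 Anchored Grammars

Before elimination we enrich the labels with the information obtainable by merging states. Definition 6 and Proposition 5 adapt the method of Angluin (1982), Sakakibara (1992) and Besombes and Marion (2008). We give the proof because we need it for systems that are not reversible. Structures are ordered by size, and lexicographically within each size.

**Definition 6** Let $R$ be a system over frames. Two rules are *parallel* if they have the same label and either both or neither have left-hand side $\top$. An equivalence $\sim$ on states, with $\{\top\}$ as a class, is *closed* if for all parallel rules $s_0\to f[s_1,\dots,s_m]$ and $s'_0\to f[s'_1,\dots,s'_m]$ and all $0\le i\le m$,

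$$(s_j\sim s'_j\text{ for all }j\ne i)\ \Longrightarrow\ s_i\sim s'_i.$$

Let $\approx$ be the least closed equivalence. It is computed in polynomial time by performing the forced merges. Its classes other than $\{\top\}$ are the *colours*. We call $R$ *reversible* if $\approx$ is the identity.

If a tree is generated by two states other than $\top$, they have the same colour. This follows by induction on the tree, using $i=0$. So each such tree $A$ has a well-defined colour $\chi(A)$. We number the colours in the order of their least trees and identify them with their numbers.

The *coloured system* $R^c$ arises by replacing the label $f$ in each rule $s\to f[s_1,\dots,s_m]$ with $(f,c_1,\dots,c_m)$, where $c_j$ is the colour of $s_j$. Likewise, $A^c$ arises from $A$ by adding to each label the colours of the children. In $R^c$, the state $s$ generates $\{A^c:A\in L(s)\}$. Size and thickness are unchanged.

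For a nonempty finite set $D$ of structures, the system $R_D$ has a state $\hat A$ for each proper subtree $A$ of a member of $D$. Its rules are $\hat A\to f[\hat A_1,\dots,\hat A_m]$ for each such subtree $A=f[A_1,\dots,A_m]$, and $\top\to f[\hat A_1,\dots,\hat A_m]$ for each $f[A_1,\dots,A_m]\in D$. Its language is $D$.

**Proposition 5** *Let $R$ be a system over frames, of size $n$ and thickness $\tau$. There is a set $D_0\subseteq L(R)$ of at most $2n$ trees, each of size at most $2n^2\tau$, such that for every finite $D$ with $D_0\subseteq D\subseteq L(R)$, the systems $R_D$ and $R$ give the same colours to the proper subtrees of members of $D$. Consequently, systems with the same language colour it in the same way.*

**Proof** For $s\ne\top$, let $B_s$ be the least tree in $L(s)$. Let $K_s$ be a context derived from $\top$ with state $s$ at its hole. A shortest path gives one of size at most $n^2\tau$. Let $K_\top$ be the bare hole. Put into $D_0$ the trees $K_s[B_s]$ for $s\neq\top$, and the trees $K_s[f[B_{s_1},\dots,B_{s_m}]]$ for all rules $s\to f[s_1,\dots,s_m]$.

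Write $A\equiv B$ if $A$ and $B$ have the same colour in $R_D$, and let $\chi$ be the colouring given by $R$. Each rule of $R_D$ comes from a node of a member of $D$. The rule used at that node in an $R$-derivation is parallel to it, and its states other than $\top$ have the $\chi$-colours of the corresponding subtrees. Hence equality of $\chi$ defines a closed equivalence for $R_D$. So $A\equiv B$ implies $\chi(A)=\chi(B)$.

For the converse, note that

$$K[A],K[B]\in D\ \Longrightarrow\ A\equiv B\qquad\text{if $K$ is not the bare hole.}\tag{3}$$

To see this, descend from the root to the hole. At each node the two rules of $R_D$ are parallel and are known to have equivalent states everywhere except at the next child on the path. Closedness makes those children equivalent too.

By (3), $f[B_{s_1},\dots,B_{s_m}]\equiv B_s$ for each rule $s\to f[s_1,\dots,s_m]$ with $s\ne\top$. This has two consequences.

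- By induction on trees, every proper subtree $A$ of a member of $D$ with $A\in L(s)$, $s\ne\top$, satisfies $A\equiv B_s$.
- Each rule of $R$ has a counterpart in $R_D$ with right-hand states $\hat B_{s_j}$, whose left-hand state is $\top$ if $s=\top$, and is equivalent to $\hat B_s$ otherwise. So the relation $B_s\equiv B_{s'}$, with $\top$ in a class of its own, is closed for $R$ and contains $\approx$.

If $\chi(A)=\chi(B)$, then $A\in L(s)$ and $B\in L(s')$ for some $s\approx s'$ other than $\top$. Hence $A\equiv B_s\equiv B_{s'}\equiv B$. The two partitions therefore agree. So do their numberings, because the least tree of each colour of $R$ is some $B_s$.

For the last assertion, take $D$ containing the sets $D_0$ of both systems and any given sentence. □

**Definition 7** A grammar $G$ is *$k$-anchored* if the system $(R_G)^c$ is $k$-anchored.

The numbering of colours is irrelevant to this property. By Proposition 1, it is decidable in polynomial time for fixed $k$.

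**Proposition 6**

1. *If $R_G$ is $k$-anchored, so is $G$.*
2. *If $R_G$ is reversible, then $G$ is $1$-anchored.*
3. *If $G$ is semi-rigid or discrete, then $R_G$ is reversible, so $G$ is $1$-anchored.*

**Proof** For 1, colouring preserves determinism and the inclusions between the languages of states. Let $p$ be an anchor of $s$, and take a node with slot $p$ whose state has language $L(s)$. The coloured slot of this node is occupied by that state, and only by occupants of $p$. So it is an anchor of $s$.

For 2, each colour is a single state, so a coloured label determines the right-hand side of its rule. Thus $(R_G)^c$ is deterministic and each of its slots has only one occupant.

For 3, distinct parallel rules come from distinct types of one atom. If both left-hand sides are $\top$, these types have the same skeleton and head $\mathsf S$, contrary to (C1). Otherwise the left-hand sides are argument types reached through the same sequence of pairs, contrary to (C2). So the system of a semi-rigid grammar has no distinct parallel rules, and the identity is closed. In a discrete grammar, parallel rules differing in exactly one place would come from types differing in exactly one primitive occurrence. Again the identity is closed. □

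**Example 1** Marciniec (2005, Example 2) observes that the grammar

$$a\mapsto x,\ x\backslash\mathsf S\qquad b\mapsto x\backslash x,\ (x\backslash\mathsf S)\backslash(x\backslash\mathsf S)$$

is not semi-rigid. With $y=x\backslash\mathsf S$, its system consists of the rules $r\to a$ and $r\to(\circ,b)_2[r]$ for $r\in\{x,y\}$, together with

$$\top\to(\circ,a)_2[x],\qquad\top\to(\circ,(\circ,b)_2)_2[x,y].$$

It is deterministic, and both $x$ and $y$ occur at addresses of length one. So the grammar is $1$-anchored.

**Example 2** Let $M$ be any deterministic finite automaton over $\{a,b\}$, possibly with undefined transitions, in which some word is accepted from each state. Number its states $1,2,\dots$, and let $t_q=(\mathsf S,x,\dots,x)_1$ with $q$ copies of $x$. Define $G_M$ by

$$e\mapsto x,\qquad \#\mapsto t_q\ \ (q\text{ final}),\qquad c\mapsto t_q/t_r\ \ (\text{for each transition }q\xrightarrow{c}r).$$

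Put $\langle\varepsilon\rangle=\#$ and $\langle cw\rangle=(c,\langle w\rangle)_1$. Then $\mathsf{CAT}(t_q)$ consists of the structures $\langle w\rangle$ with $w$ accepted from $q$. The sentences are the corresponding structures $(\langle w\rangle,e,\dots,e)_1$ with $q$ copies of $e$.

No type is useless and the $t_q$ are pairwise non-unifiable, so $G_M$ is optimal. Its system is deterministic. Each argument type is $x$, or is $t_r$ for the target $r$ of a transition, and occurs at an address of length one. Hence $G_M$ is $1$-anchored.

The next proposition shows that the first level is not governed by the substitution principle, even in the form relaxed by a distinguishing function.

**Proposition 7** *Let $\delta$ be any function on structures that takes finitely many values on $\{\langle w\rangle:w\in\{a,b\}^*\}$. There are an optimal $1$-anchored grammar over $\{a,b,e,\#\}$, structures $A,B$ with $\delta(A)=\delta(B)$, and contexts $K,K'$ such that $K[A]$, $K[B]$ and $K'[A]$ are sentences but $K'[B]$ is not. No semi-rigid or discrete grammar generates its language.*

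**Proof** Choose $w\ne w'$ such that $\delta$ agrees on $A=\langle w\rangle$ and $B=\langle w'\rangle$. Take an automaton $M$ as in Example 2, with states $q,q'$ accepting exactly $\{aw,aw'\}$ and $\{aw\}$, respectively. Let $K$ and $K'$ be $((a,\square)_1,e,\dots,e)_1$ with $q$ and $q'$ copies of $e$. Then $G_M$ has the stated property.

In any system for $\mathsf{FL}(G_M)$, the trees $A$ and $B$ have the same colour, by (3) and Proposition 5. In a reversible system they would be generated by the same unique state other than $\top$, and $K'[B]$ would be a sentence. Proposition 6 gives the last assertion. □

**Theorem 8** *For every $k\ge1$ there is a total learning function $\varphi_k$, computable uniformly in $k$, with the following properties.*

1. *It is set-driven and consistent, and all its outputs are $k$-anchored.*
2. *For fixed $k$ it runs in time polynomial in the length of its input, uniformly in the lexicon.*
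3. *Let $G$ be $k$-anchored, $n=n(R_G)$ and $\tau=\tau(R_G)$. There are a grammar $H$ with $\mathsf{FL}(H)=\mathsf{FL}(G)$ and a set $Z\subseteq\mathsf{FL}(G)$ of at most $8n^{2k+1}$ sentences, each of size at most $4n^{k+2}\tau$, such that $\varphi_k(D)=H$ for every finite $D$ with $Z\subseteq D\subseteq\mathsf{FL}(G)$.*

*In particular, $\varphi_k$ learns all $k$-anchored grammars and is prudent.*

**Proof** On a sample $D$ the function proceeds as follows.

- Compute $R_D$, its colours, and the coloured sample $X=L((R_D)^c)$.
- Run elimination on $X$, and then extraction.
- If extraction returns $R'$, erase the colours from its labels to obtain a system $R''$. Output $\Gamma(R'')$ if this grammar is $k$-anchored.
- In every other case output $\Gamma(R_D/{\approx})$, where the quotient identifies states of the same colour.

The function is set-driven. Each step takes polynomial time, by Propositions 1 and 3 and the remarks on Definitions 5–7. This proves 2.

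We have $X\subseteq C_E(\triangleright)=L(R')$, so $D\subseteq L(R'')$. The quotient $R_D/{\approx}$ also generates all of $D$. It is reversible because $\approx$ is closed, so its grammar is $k$-anchored by Propositions 6 and 1. This proves 1.

For 3, write $R=R_G$. Take $D_0$ for $R$ from Proposition 5, and $W$ for $R^c$ from Theorem 4. Let $Z$ consist of $D_0$ and the members of $W$ with their colours erased. It satisfies the stated bounds.

Let $Z\subseteq D\subseteq L(R)$. By Proposition 5, $X=\{A^c:A\in D\}$, with the colours given by $R$. So $W\subseteq X\subseteq L(R^c)$, and by Theorem 4 the outcome on $X$ is the outcome on $L(R^c)$. By Proposition 3, extraction returns a deterministic system $R'$ with $L(R')=L(R^c)$. This system depends only on the outcome, hence not on $D$. It is $k$-anchored by part 3 of Proposition 1. Erasing colours gives $L(R'')=L(R)$.

It remains to check that $H=\Gamma(R'')$ passes the test. By Proposition 5, $R''$ and $R$ colour their common language in the same way. Each rule $p\to(f,c_1,\dots,c_m)[q_1,\dots,q_m]$ of $R'$ is used in deriving some $A^c$ with $A\in L(R)$. Hence $c_j$ is the colour of a tree generated by $q_j$ in $R''$, which is the colour of $q_j$ there. Therefore $(R_H)^c=(R'')^c=R'$. So $H$ is $k$-anchored, and $\varphi_k(D)=H$. □

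By Proposition 6, the case $k=1$ implies Theorem 30 of Marciniec (2005). The grammars output by $\varphi_k$ need not be optimal.

Letting $k$ depend on the sample removes both (C2) and non-unifiability from Marciniec's theorem.

**Corollary 9** *The class of all grammars that have no useless type and satisfy* (C1) *is learnable.*

**Proof** Let $G$ be such a grammar. Two rules of $R_G$ with the same left-hand side and label come from types of one atom with the same skeleton and the same head. By (C1) they coincide, so $R_G$ is deterministic.

Write a type assigned to $v$ as $t=f^\sharp(r;s_1,\dots,s_m)$, where $r$ is primitive and $v$ is the atom of $f$. Since no type is useless, there are structures $A_j$ of types $s_j$, and some node in a derivation of a sentence has type $r$. That node is not a functor. Replacing its structure by $f[A_1,\dots,A_m]$ shows that $f$ occurs as a label in $\mathsf{FL}(G)$.

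The frame $f$ determines $v$ and the skeleton of $t$. By (C1), it arises in this way from at most two assignments. The spine of $t$ contains at most $m+1$ types, and every state other than $\top$ lies on the spine of an assigned type. So there are at most $\kappa(\mathsf{FL}(G))$ such states, where

$$\kappa(X)=\sum_{f\text{ a label in }X}2(1+\operatorname{rank}f).$$

By Propositions 1 and 6, $G$ is $\kappa(\mathsf{FL}(G))$-anchored. On any enumeration of $\mathsf{FL}(G)$, the value $\kappa(D)$ eventually equals $\kappa(\mathsf{FL}(G))$. Hence $D\mapsto\varphi_{\kappa(D)}(D)$ learns $G$. □

Our lower bounds on data use a familiar deletion argument (compare de la Higuera (1997) and Kuriyama (2026)). Suppose that $A\in L$ and that a function learns a grammar for $L\setminus\{A\}$. Then every characteristic set for $L$ contains $A$. Otherwise the function would eventually output only grammars for $L$ on an enumeration of $L\setminus\{A\}$.

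First, the exponent in Theorem 8 must grow linearly with $k$.

**Proposition 10** *For $k\ge1$ and $m\ge2$ there is a $k$-anchored grammar $G$ with $n(R_G)=2km+1$ such that, for any function learning the $k$-anchored grammars over its lexicon, every characteristic set for $\mathsf{FL}(G)$ has at least $m^k$ members.*

**Proof** Let $L$ consist of the structures $\langle w\rangle$, where $w$ ranges over the words of length $k$ in $m$ letters. It has a deterministic system with one state for each depth, $km$ rules of rank one, and one rule of rank zero. Each $L\setminus\{A\}$ also has a deterministic system, with the prefixes of its words as states. All addresses have length at most $k$. By Propositions 1 and 6, applying $\Gamma$ to these systems gives $k$-anchored grammars. So a characteristic set contains all of $L$. □

Next, Corollary 9 cannot be made polynomial in the amount of data. Nor can Theorem 8 be extended to all $2$-valued grammars with bounds independent of the lexicon.

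**Proposition 11** *For each $\ell\ge1$ there is a semi-rigid grammar $G$ of length $O(\ell)$, with at most two types per atom, that has the following property. For any function learning the optimal $2$-valued grammars over its lexicon that satisfy* (C1), *every characteristic set for $\mathsf{FL}(G)$ has at least $2^\ell$ members.*

**Proof** Let $t_0,z,z_i,x_i$ $(1\le i\le\ell)$ be distinct variables, and put $t_i=\mathsf S/z_i$ for $i\ge1$. Let $G$ be

$$\#\mapsto t_0,\qquad e\mapsto z,\ \mathsf S/z,\qquad e_i\mapsto z_i,\qquad a_i,b_i\mapsto(t_i,t_{i-1},z)_1,\qquad g\mapsto\mathsf S/t_\ell.$$

Then $\mathsf{CAT}(z)=\mathsf{CAT}(\mathsf S/z)=\{e\}$, and $\mathsf{CAT}(t_i)$ has one member for each choice of letters $c_1,\dots,c_i$ with $c_j\in\{a_j,b_j\}$. The sentences are $(e,e)_1$, the structures $(A,e_i)_1$ with $A\in\mathsf{CAT}(t_i)$, and the structures $(g,A)_1$ with $A\in\mathsf{CAT}(t_\ell)$. No type is useless. Only $e$ has two types; they are not unifiable, and $\mathsf S/z$ is not an argument type. So $G$ is semi-rigid.

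Fix $c_1,\dots,c_\ell$, and let $d_i$ be the other letter of $\{a_i,b_i\}$. Change the type of $g$ to $\mathsf S/x_\ell$, and add

$$d_i\mapsto(x_i,t_{i-1},\mathsf S/z)_1\quad(i\ge1),\qquad c_i\mapsto(x_i,x_{i-1},\mathsf S/z)_1\quad(i\ge2).$$

By induction, $\mathsf{CAT}(x_i)$ is $\mathsf{CAT}(t_i)$ without the member given by $c_1,\dots,c_i$. So the new grammar loses exactly one sentence $(g,A)_1$.

It is $2$-valued and has no useless type. Two types of one atom have different skeletons, and unifying them would require unifying $z$ with $\mathsf S/z$. Hence it is optimal and satisfies (C1). The deletion argument applies to each of the $2^\ell$ choices. □

Finally, every grammar with a deterministic system is $k$-anchored for some $k$. The bound on the depth of anchors cannot simply be dropped, even among optimal grammars. In particular, the hierarchy does not collapse.

**Proposition 12** *The class of optimal grammars $G$ with $R_G$ deterministic is not learnable.*

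**Proof** Put $A_0=(c,c)_1$ and $A_{j+1}=((b,c)_1,A_j)_1$. For $\ell\ge1$, let $y_0=\mathsf S$, let $z,y_1,\dots,y_\ell$ be distinct variables, and put $u_0=z$ and $u_{i+1}=y_i/u_i$. Consider the grammar

$$c\mapsto u_0,\dots,u_{\ell+1},\qquad b\mapsto(y_i/y_{i+1})/u_i\quad(0\le i<\ell).$$

Reading $y_0$ as $\top$, its rules are

$$u_i\to c,\quad y_i\to(c,\circ)_1[u_i]\quad(i\le\ell),\qquad y_i\to((b,\circ)_1,\circ)_1[u_i,y_{i+1}]\quad(i<\ell).$$

They are deterministic and generate $\{A_0,\dots,A_\ell\}$. No type is useless. For $i<j$, the type $u_i$ is a proper subtype of $u_j$, so the two are not unifiable. Thus the grammar is optimal.

The grammar $c\mapsto z,\ \mathsf S/z$; $b\mapsto(\mathsf S/\mathsf S)/z$ is also optimal and has a deterministic system. It generates $\{A_j:j\ge0\}$. A class containing an infinite strictly ascending chain of languages together with its union is not learnable (Gold (1967); see Kanazawa (1998)). □
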